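# The Worst-Case Order of Network Realizations of Optimal $\mathcal H_2$ Controllers with Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a strongly connected network with $m$ nodes, unit link delays, diameter $N$, and one input and one measurement per node. Lamperski and Doyle showed that, under quadratic invariance, the optimal $\mathcal H_2$ controller for a plant of order $n$ has a realization with $n+mN$ states. This paper shows that this count cannot in general be kept when the states must be stored at the nodes. For $m\ge8$ and $2\le N\le m/2$, there are problems that need $m\sqrt{mN}/32$ states. A bound of the same order holds for linear controllers within any prescribed factor of the optimal cost. Conversely, a network coding construction shows that $n+13m\sqrt{mN}$ states always suffice. The exponent $3/2$ is also attained, up to logarithmic factors, on almost all cubic graphs.

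## I. Introduction

A controller that runs on a network keeps part of its state at each node, and a node can update its part only from its own measurements and the states of its neighbors. A transfer matrix may satisfy all the delay constraints of the network even though none of its small realizations has this form. This paper determines, up to a constant factor, how many states the optimal $\mathcal H_2$ controller needs in the worst case.

### A. Contributions

In [1], the quadratically invariant $\mathcal H_2$ problem with delays is solved by a controller with $n+qN$ states. Here $n$ is the plant order, $q$ is the number of measurements, and $N$ is the longest communication delay. Distributed realization of that controller is left open there.

This paper gives matching bounds on the size of such a realization, for strongly connected graphs with unit link delays and one input and one measurement at each of the $m$ nodes.

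The lower bound is $m\sqrt{mN}/32$, for $m\ge 8$ and $2\le N\le m/2$. It exceeds $mN$ by a factor of order $\sqrt{m/N}$, and it cannot be avoided by giving up exact optimality. When $N=o(m)$, there are plants for which the optimal controller removes nearly all of the cost, while every linear network controller with $n+mN$ states removes a vanishing fraction.

The upper bound is $n+13m\sqrt{mN}$, and it holds on every such graph. It follows from a realization theorem for arbitrary delay-constrained transfer matrices with any numbers of inputs and measurements. The construction superimposes many measurements on the same states. An example shows that constructions which only forward signals can require $m^{2-o(1)}$ states, even when $N\le3$.

### B. Related Work

Realization over a network was studied by Vamsi and Elia [3] and by Lessard, Kristalny, and Rantzer [4]. The latter showed that a structured transfer matrix need not have a structured realization that is stabilizable and detectable. Later constructions include [5]–[7]. These works are mainly concerned with existence and internal stability. It is noted in [8] that network realizations are unlikely to be minimal.

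Lamperski and Lessard [9] give a message-passing implementation for state feedback, with memory at most $m^2n$ per node and no claim of minimality. For the controller of [1], the direct approach is to relay every measurement to every node and run one row of the controller at each node. This takes $O(m(n+mN))$ states. No earlier worst-case bound that is tight in $m$ and $N$ appears to be known.

Three ideas are borrowed from other areas. Choosing link gains to avoid the zeros of a product of determinants is the method of Koetter and Médard [10]. Sending each signal to a few intermediate nodes on shortest paths is the idea behind hub labeling [11]. The example of Section V-B uses the graphs of Ruzsa and Szemerédi [12], whose role in hub labeling lower bounds was developed in [13].

### C. Overview

Section II defines the control problem and network realizations. Section III builds small realizations by coding. Section IV proves the main theorem. Section V treats typical cubic graphs and forwarding, and Section VI concludes.

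## II. Problem

This section fixes the notation, recalls the result of [1], and defines the quantity to be bounded.

### A. Preliminaries

Write $\lambda=1/z$, and identify a proper real rational matrix with its power series in $\lambda$. The $\mathcal H_2$ norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the McMillan degree is $\deg$.

The network is a strongly connected directed graph with $m\ge2$ nodes. An undirected edge stands for a pair of opposite edges. Each edge has delay one, so longer links are represented by relay nodes. Let $\delta(v,v')$ be the length of a shortest path from $v$ to $v'$, and let $N=\max\delta(v,v')$.

There are $p$ scalar inputs $u_i$ and $q$ scalar measurements $y_j$, each located at a node. When $i$ or $j$ appears in place of a node, it denotes that location. The network is called *scalar* if every node has exactly one input and one measurement, so that $p=q=m$.

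### B. Formulation

With a computational delay of one step, the delay matrix is $d_{ij}=1+\delta(j,i)$. Let $\mathcal S$ be the space of proper real rational $p\times q$ matrices $K$ such that $\lambda^{d_{ij}}$ divides $K_{ij}$ for all $i,j$. A *plant* is a system

$$
G=\left[\begin{array}{c|cc}A&B_1&B_2\\\hline C_1&0&D_{12}\\C_2&D_{21}&0\end{array}\right]
$$

of order $n$ that meets the assumptions of [1]:

- $(A,B_1,C_1)$ and $(A,B_2,C_2)$ are stabilizable and detectable.
- $D_{12}^{\mathsf T}[\,C_1\;\;D_{12}\,]=[\,0\;\;I\,]$ and $D_{21}[\,B_1^{\mathsf T}\;\;D_{21}^{\mathsf T}\,]=[\,0\;\;I\,]$.
- $KG_{22}K\in\mathcal S$ for all $K\in\mathcal S$, which is quadratic invariance [2].

The cost of a stabilizing controller is

$$
J(K)=\|G_{11}+G_{12}K(I-G_{22}K)^{-1}G_{21}\|^2 .
$$

By [1, Theorem 3] and the realization that follows it, $J$ has a unique minimizer $K^*$ among the stabilizing controllers in $\mathcal S$, and

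$$
\deg K^*\le n+qN. \tag{1}
$$

### C. Network Realizations

A *network realization* assigns to each node $v$ a state $\xi_v\in\mathbb R^{s_v}$, with

$$
\begin{aligned}
\xi_v(t+1)&=\bar A_{vv}\xi_v(t)+\sum_{v'\to v}\bar A_{vv'}\xi_{v'}(t)+\sum_{j\text{ at }v}\bar B_jy_j(t),\\
u_i(t)&=\bar C_i\xi_v(t)\qquad\text{for } i\text{ at }v .
\end{aligned}\tag{2}
$$

Its *order* is $s=\sum_vs_v$. Its transfer matrix always lies in $\mathcal S$. Let $\sigma(K)$ be the least order of a stabilizable and detectable network realization of $K$.

For $K\in\mathcal S$, let $L(K)_{ij}$ be the coefficient of $\lambda^{d_{ij}}$ in $K_{ij}$. Only shortest paths contribute to this coefficient. Thus (2) gives

$$
L(K)_{ij}=\sum\bar C_i\bar A_{v_\ell v_{\ell-1}}\cdots\bar A_{v_1v_0}\bar B_j, \tag{3}
$$

where the sum runs over the shortest paths $v_0,\dots,v_\ell$ from $j$ to $i$.

**Lemma 1.** *Suppose that a node $v$ lies on every shortest path from $j$ to $i$, for all $i\in\mathcal I$ and $j\in\mathcal J$. Then in every network realization of $K$, $s_v$ is at least the rank of the $\mathcal I\times\mathcal J$ submatrix of $L(K)$.*

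*Proof.* The shortest paths from $j$ to $i$ are exactly the concatenations of a shortest path from $j$ to $v$ with one from $v$ to $i$. Hence (3) is the product of a $1\times s_v$ row depending only on $i$ and an $s_v\times1$ column depending only on $j$. ∎

## III. Realization by Coding

This section realizes an arbitrary $K\in\mathcal S$. A stable network system first reproduces the impulse response up to time $2N$. The remainder is delayed enough to be computed at a single node.

### A. The Initial Response

**Lemma 2.** *For every $K\in\mathcal S$ there is a network realization with a stable state matrix, of order*

$$
s_F\le2\sqrt{2mpqN}+2qN,
$$

*whose transfer matrix $F$ satisfies $F\equiv K \pmod{\lambda^{2N+1}}$.*

*Proof.* Let $\theta=\lfloor\sqrt{2pqN/m}\rfloor$. For each measurement $j$, fix a spanning tree $\mathcal T_j$ of shortest paths from $j$. By Lemma A.1, one can *mark* at most $1+p/(\theta+1)$ nodes of $\mathcal T_j$, including the root, so that each component of the unmarked nodes holds at most $\theta$ inputs. Call these components *pieces*, and call the top node of a piece its *head*. The parent of a head is marked. Let $\mathcal A_j$ be the set of heads.

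*Delay lines.* For each $j$ and each node $v$ marked in $\mathcal T_j$, introduce $2N$ states holding $y_j(t-1),\dots,y_j(t-2N)$. Store $y_j(t-l)$ at depth $\min\{l-1,\delta(j,v)\}$ on the tree path to $v$. This placement is consistent with (2), and $v$ itself holds the lags $\delta(j,v)+1,\dots,2N$. Consequently:

- An input $i$ at a marked node can read the lags $d_{ij},\dots,2N$ of $y_j$.
- The state update at a head $a\in\mathcal A_j$ can read the lags $\delta(j,a),\dots,2N$ of $y_j$.

*Shared states.* Give each node one further state $\eta_v\in\mathbb R^\theta$, common to all measurements. Let $W$ be an $m\times m$ matrix with $W_{vv'}=0$ unless $v'\to v$. Let $c_i=(1,i,\dots,i^{\theta-1})^{\mathsf T}$, so that any set of at most $\theta$ of the vectors $c_1,\dots,c_p$ is linearly independent. Set

$$
\begin{aligned}
z\,\eta_v&=\sum_{v'\to v}W_{vv'}\eta_{v'}+\sum_{j:\,v\in\mathcal A_j}\phi_{jv}(\lambda)y_j,\\
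u_i&=c_i^{\mathsf T}\eta_v+\sum_j\psi_{ij}(\lambda)y_j\qquad\text{for } i\text{ at }v.
\end{aligned}
$$

Here $\phi_{ja}$ is a vector polynomial and $\psi_{ij}$ is a scalar polynomial. Both use only the lags listed above, and $\psi_{ij}=0$ unless $i$ is at a node marked in $\mathcal T_j$. With $H=(I-\lambda W)^{-1}$, the transfer matrix is

$$
F_{ij}=\lambda\sum_{a\in\mathcal A_j}H_{ia}\,c_i^{\mathsf T}\phi_{ja}+\psi_{ij}. \tag{4}
$$

*Choice of $W$.* Define a matrix $M_j(\lambda)$ with one row for each input at an unmarked node of $\mathcal T_j$ and one block column for each $a\in\mathcal A_j$:

$$
[M_j(\lambda)]_{ia}=\lambda^{\delta(j,a)-\delta(j,i)}H_{ia}(\lambda)\,c_i^{\mathsf T}.
$$

Its entries are power series, since $\lambda^{\delta(a,i)}$ divides $H_{ia}$ and $\delta(j,a)+\delta(a,i)\ge\delta(j,i)$. Therefore

$$
\Pi_j(W)=\det\big(M_j(0)M_j(0)^{\mathsf T}\big)
$$

is a polynomial in the free entries of $W$. If $M_j$ has no rows, as happens when $\theta=0$, put $\Pi_j=1$.

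To see that $\Pi_j$ is not identically zero, let $W$ be one on the edges of $\mathcal T_j$ and zero elsewhere. Then $[M_j(0)]_{ia}$ equals $c_i^{\mathsf T}$ if $i$ lies in the subtree rooted at $a$, and is zero otherwise. Group the rows by piece, and order the pieces by the depth of their heads. The matrix $M_j(0)$ is now block lower triangular. Each diagonal block consists of at most $\theta$ distinct rows $c_i^{\mathsf T}$, so $M_j(0)$ has full row rank.

It follows that $\prod_j\Pi_j$ is a nonzero polynomial, so it does not vanish identically near $W=0$. Fix a single $W$, with spectral radius less than one, at which it is nonzero.

*Choice of the polynomials.* For this $W$, each $M_j(0)$ has full row rank. Hence $M_j(\lambda)$ has a right inverse over the formal power series, and one can solve

$$
\sum_{a\in\mathcal A_j}[M_j]_{ia}\hat\phi_{ja}=\lambda^{-d_{ij}}K_{ij}
$$

simultaneously for all inputs $i$ at unmarked nodes. Let $\phi_{ja}$ be $\lambda^{\delta(j,a)}\hat\phi_{ja}$ truncated after degree $2N$. By (4), $F_{ij}\equiv K_{ij}\pmod{\lambda^{2N+1}}$ for these inputs.

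For an input at a marked node, both $K_{ij}$ and the first term of (4) are divisible by $\lambda^{d_{ij}}$. Take $\psi_{ij}$ to be their difference, truncated after degree $2N$.

The state matrix is block triangular, with nilpotent blocks for the delay lines and the block $W\otimes I_\theta$. It is therefore stable. Its order is at most

$$
m\theta+2Nq\Big(1+\frac p{\theta+1}\Big)\le2\sqrt{2mpqN}+2qN. \qquad∎
$$

### B. The Remainder

**Theorem 1.** *On every strongly connected network with unit link delays, every $K\in\mathcal S$ satisfies*

$$
\sigma(K)\le\deg K+6\sqrt{mpqN}+(p+5q)N .
$$

*Proof.* Take $F$ from Lemma 2, fix a node $o$, and define

$$
E_{ij}=z^{\delta(j,o)+\delta(o,i)}(K-F)_{ij}.
$$

The exponent is at most $2N$, so $E$ is strictly proper. Let $(\tilde A,\tilde B,\tilde C)$ realize $K-F$ with $\deg K+s_F$ states. Then $E$ is realized by the state matrix $\tilde A$, the columns $\tilde A^{\delta(j,o)}\tilde B_j$, and the rows $\tilde C_i\tilde A^{\delta(o,i)}$. Thus $\deg E\le\deg K+s_F$.

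Place a minimal realization of $E$ at $o$. Carry $y_j$ to it along a shortest path, with one state at each node before $o$. Carry its $i$th output to input $i$ along a shortest path, with one state at each node after $o$. These lines have delays $\delta(j,o)$ and $\delta(o,i)$, and they use at most $(p+q)N$ states in total. The result is a network realization of $K-F$.

Connecting it in parallel with the realization of $F$ gives a network realization of $K$ of order at most $\deg K+2s_F+(p+q)N$. This is within the stated bound because $4\sqrt2<6$.

The only eigenvalues of the state matrix in $|z|\ge1$ are the poles of $E$ in that region. There, $F$ is analytic and the diagonal delay factors are analytic and invertible. So $E$ and $K$ have the same poles in $|z|\ge1$, with the same McMillan multiplicities. No unstable mode is hidden, and the realization is stabilizable and detectable. ∎

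## IV. Results

This section shows that the square root term in Theorem 1 is necessary for optimal control. It begins with two families of plants that prescribe the leading coefficients $L(K)$.

### A. Test Plants

Given $T\in\mathbb R^{p\times q}$ and stable, strictly proper scalar filters $f,g,h_{ij}$, consider

$$
y_j=gw_j+\omega_j,\qquad \zeta_i=fu_i-\sum_jT_{ij}h_{ij}w_j .
$$

The disturbance is $(w,\omega)$ and the regulated output is $(\zeta,u)$. This system is stable and has $G_{22}=0$. It meets the assumptions of Section II-B, and its stabilizing controllers are the stable ones. The cost separates by entries:

$$
J(K)=\sum_{i,j}\Big(\|fgK_{ij}-T_{ij}h_{ij}\|^2+\|fK_{ij}\|^2+\|gK_{ij}\|^2+\|K_{ij}\|^2\Big). \tag{5}
$$

Let $G_T$ be the plant with $f=\lambda$ and $g=h_{ij}=1/(z-\frac12)$. It has order $p+q$. By (5) and Lemma A.2, its optimal controller satisfies

$$
L(K^*)_{ij}=\rho_{d_{ij}}T_{ij}, \tag{6}
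$$

where $\rho_d>0$ depends only on $d$.

For $\mu\ge1$, let $G_{T,\mu}$ be the plant with $f=g=\mu\lambda$ and $h_{ij}=\lambda^{d_{ij}+2}$. For this plant,

$$
J(0)=\|T\|_F^2,\qquad J(K^*)\le3\mu^{-2}\|T\|_F^2,\qquad J(K)\ge\|\mu^2L(K)-T\|_F^2 . \tag{7}
$$

The second relation follows by substituting $K_{ij}=\mu^{-2}T_{ij}\lambda^{d_{ij}}$ into (5). The third holds for all stable $K\in\mathcal S$, and follows by keeping only the coefficient of $\lambda^{d_{ij}+2}$ in the first term of (5).

### B. The Worst-Case Order

Call a plant *local* if its state is divided among the nodes so that $A$ has the sparsity of the graph, and each disturbance, input, measurement, and regulated output involves only one node.

**Theorem 2.** *On every scalar network with $m$ nodes and diameter $N$, every plant of order $n$ satisfies*

$$
\sigma(K^*)\le n+13\,m\sqrt{mN}.
$$

*Conversely, let $m\ge8$ and $2\le N\le m/2$. There are an undirected scalar network with $m$ nodes and diameter $N$, and an integer $s_0\ge m\sqrt{mN}/32$, with the following properties.*

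*(a) Some plant of order $2m$ has $\sigma(K^*)\ge s_0$.*

*(b) For every $\varepsilon>0$, some stable local plant of order at most $2mN$ has $J(0)>0$ and $J(K^*)\le\varepsilon J(0)$, while every stabilizing $K$ with a network realization of order $s$ has*

$$
J(K)\ge(1-s/s_0)\,J(0).
$$

*Proof.* By (1) and Theorem 1, $\sigma(K^*)\le n+6m\sqrt{mN}+7mN$. The upper bound follows since $N<m$.

*The graph.* Set

$$
k=\Big\lfloor\sqrt{\tfrac m{2(N-1)}}\Big\rfloor,\qquad r=\Big\lfloor\frac m{4k}\Big\rfloor,\qquad s_0=k^2r(N-1).
$$

The hypotheses give $k,r\ge1$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$,

$$
s_0\ge\frac{km(N-1)}8\ge\frac m{16}\sqrt{\frac{m(N-1)}2}\ge\frac{m\sqrt{mN}}{32}.
$$

Arrange the nodes in layers $0,\dots,N$. Layer $0$ contains $k$ *source groups* and layer $N$ contains $k$ *sink groups*, each of $r$ nodes. For each pair $(\alpha,\beta)\in\{1,\dots,k\}^2$, add a separate path $\mathcal P_{\alpha\beta}$ with one node in each of the layers $1,\dots,N-1$. Join its first node to all of source group $\alpha$, and its last node to all of sink group $\beta$.

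This uses $2kr+k^2(N-1)\le m$ nodes. Put any remaining nodes in layer $0$, with the same neighbors in layer $1$ as source group $1$. Finally, make each layer a clique.

Nodes in layers $0$ and $N$ are at distance $N$. Any other pair is joined by at most $N-1$ steps between layers and one step inside a layer. So the diameter is $N$.

A shortest path from source group $\alpha$ to sink group $\beta$ must advance one layer at every step, so it contains all of $\mathcal P_{\alpha\beta}$. Let $L_{\beta\alpha}(K)$ be the corresponding $r\times r$ block of $L(K)$. Applying Lemma 1 at every node of these disjoint paths gives

$$
s\ge(N-1)\sum_{\alpha,\beta}\operatorname{rank}L_{\beta\alpha}(K). \tag{8}
$$

Let $T$ equal $I_r$ on each of these $k^2$ blocks, and zero elsewhere.

*Part (a).* For $G_T$, equation (6) gives $L_{\beta\alpha}(K^*)=\rho_{N+1}I_r$. Then (8) gives $\sigma(K^*)\ge s_0$.

*Part (b).* Take $G_{T,\mu}$ with $3\mu^{-2}\le\varepsilon$. Every $r\times r$ matrix $X$ satisfies $\|X-I\|_F^2\ge r-\operatorname{rank}X$, as is seen by restricting $X-I$ to $\ker X$. Hence (7) and (8) give

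$$
J(K)\ge k^2r-\frac s{N-1}=(1-s/s_0)J(0).
$$

It remains to realize this plant locally. Give each node $j$ the state $x_j(t+1)=w_j(t)$, with $y_j=\mu x_j+\omega_j$. Let $v_0,\dots,v_N$ be a shortest path from source group $1$ to sink group $1$, and store $\pi_l\in\mathbb R^r$ at $v_l$. Using superscripts for groups, set

$$
\pi_0(t+1)=\sum_\alpha x^\alpha(t),\qquad \pi_l(t+1)=\pi_{l-1}(t),\qquad \zeta^\beta(t+1)=\mu u^\beta(t)-\pi_N(t).
$$

Outside the sink groups, set $\zeta_i(t+1)=\mu u_i(t)$. These updates follow edges because layers $0$ and $N$ are cliques. The delay from $w^\alpha$ to $\zeta^\beta$ is $N+3$, as required. The order is $2m+r(N+1)\le2mN$. ∎

In part (b), the realization in [1] has at most $3mN$ states. A network controller of that order removes at most the fraction $96\sqrt{N/m}$ of $J(0)$.

### C. Bounded Degree and Vector Signals

The lower bound does not depend on large vertex degrees. Let $k\ge2$ and $\ell$ be powers of two, put $r=k\ell$, and assume $\ell\ge\log_2(kr)$. Make each of the $2k$ groups the leaves of a complete binary tree. Join its root to the root of a second complete binary tree with $k$ leaves, called ports. Connect port $\beta$ of source group $\alpha$ to port $\alpha$ of sink group $\beta$ through a path $\mathcal P_{\alpha\beta}$ of $\ell$ new nodes.

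This graph has maximum degree three and $m\le9kr$. Its edges join consecutive layers, and its depth is $2\log_2(kr)+\ell+3\le5\ell$. Any two nodes can be joined by way of a source and a sink, so $N\le15\ell$. Shortest paths from sources to sinks again contain $\mathcal P_{\alpha\beta}$. With $T$ as before, Lemma 1 gives for $G_T$

$$
\sigma(K^*)\ge k^2r\ell=\Omega\big(m\sqrt{mN}\big).
$$

The dependence on $p$ and $q$ in the square root term is also attained. In the graph of Theorem 2, use $k_1$ source groups and $k_2$ sink groups. Collapse each group to one node with $r$ measurements or $r$ inputs, and give the paths no signals. Then $q=k_1r$, $p=k_2r$, and $m\le k_1k_2(N+1)$. For $N\ge2$, the proof of part (a) yields

$$
\sigma(K^*)\ge k_1k_2r(N-1)\ge\sqrt{mpqN/6}.
$$

## V. Examples

This section shows that the exponent $3/2$ occurs on typical sparse graphs, and that the upper bound cannot be reached by forwarding alone.

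### A. Typical Cubic Graphs

**Theorem 3.** *Consider a scalar network with in-degrees at most $\Delta$. Suppose that each node lies on a shortest path from $j$ to $i$, endpoints included, for at most $P$ ordered pairs $(j,i)$. Let*

$$
s_1=\frac{m^2}{2\sqrt{(\Delta+2)P}}.
$$

*For almost every $T$, the plant $G_T$ has $\sigma(K^*)\ge s_1$. Also, for almost every $T$, every $\gamma\ge1$, and all sufficiently large $\mu$, each stabilizing network controller for $G_{T,\mu}$ with cost at most $\gamma J(K^*)$ has order at least $s_1$.*

*Proof.* Fix dimensions $(s_v)$ with sum $0<s<s_1$. Call a node *large* if $s_v>\tau=2Ps/m^2$. There are at most $m^2/(2P)$ large nodes. Hence at least $m^2/2$ pairs have no large node on any shortest path.

By (3), the entries of $L(K)$ for these pairs are polynomials in the gains that involve only nodes that are not large. The diagonal blocks $\bar A_{vv}$ do not occur. The number of such gains is at most

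$$
\sum_{v\text{ not large}}(\Delta\tau s_v+2s_v)\le(\Delta+2)\tau s<m^2/2,
$$

where $s_v\le s_v^2\le\tau s_v$ was used. There are more polynomials than variables, so they satisfy a nonzero polynomial relation.

Only finitely many dimension vectors have sum below $s_1$. Thus one proper algebraic set $Z\subset\mathbb R^{m\times m}$ contains $L(K)$ for every network realization of order below $s_1$. This set is closed and has measure zero.

The first claim now follows from (6). For the second, scaling $K$ by $\mu^2$ does not change its order, so $\mu^2L(K)\in Z$ whenever that order is below $s_1$. For $T\notin Z$, (7) then gives $J(K)\ge\operatorname{dist}(T,Z)^2>0$ for every $\mu$, whereas $J(K^*)\to0$ as $\mu\to\infty$. ∎

In a cubic graph, at most $\frac32\cdot2^l$ nodes lie at distance $l$ from a given node $v$. If $v$ is on a shortest path from $j$ to $i$, then $\delta(j,v)+\delta(v,i)\le N$. One may therefore take $P=\frac92(N+1)2^N$.

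Bollobás and Fernandez de la Vega [14] proved that a uniformly random cubic graph on $m$ nodes has $N\le\log_2m+\log_2\log m+O(1)$ with probability tending to one. On these graphs $P=O(m\log^2m)$. So for almost every $T$, the plant $G_T$ satisfies

$$
\deg K^*=O(m\log m),\qquad c\,\frac{m^{3/2}}{\log m}\le\sigma(K^*)\le C\,m^{3/2}\sqrt{\log m},
$$

with absolute constants $c,C>0$.

### B. Forwarding

Call a scalar state *private* if, in the signal flow graph of (2), it is reached by at most one measurement or it reaches at most one input. A realization assembled entry by entry, row by row, or column by column has only private states.

Behrend [15] constructed sets $\mathcal B\subset\{1,\dots,\lfloor M/2\rfloor\}$ of size $M^{1-o(1)}$ with no three-term arithmetic progression. Take three layers indexed by $\mathbb Z_M$, so that $m=3M$. Join $x$ in one layer to $x+b$ in the next for every $b\in\mathcal B$, and make each layer a clique. Then $N\le3$.

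For $b,b',b''\in\mathcal B$, the congruence $b'+b''\equiv2b \pmod M$ forces $b'=b''=b$. So for every middle node $v$ and every $b\in\mathcal B$, the only shortest path from $v-b$ in the first layer to $v+b$ in the last passes through $v$.

Use $G_T$ with all entries of $T$ nonzero. By (3) and (6), for each $b$ some state at $v$ is reached by $y_{v-b}$ and reaches $u_{v+b}$. A private state can do this for only one $b$. Therefore, if at least half of the middle nodes hold only private states, a network realization of $K^*$ has order at least

$$
M|\mathcal B|/2=m^{2-o(1)}.
$$

Theorem 2 realizes the same controller with $O(m^{3/2})$ states.

## VI. Conclusion

On scalar networks with unit link delays and $2\le N\le m/2$, running the optimal quadratically invariant $\mathcal H_2$ controller takes $\Theta(m\sqrt{mN})$ states beyond the plant order in the worst case, as $m\to\infty$. The corresponding term for a centralized realization is at most $mN$.

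The upper bound counts only the total number of states. It may place most of them at one node, and it gives no control over the size of the gains. It remains open whether the same order can be reached with well-conditioned gains, and how to determine the worst-case order for each individual graph.

## References

[1] A. Lamperski and J. C. Doyle, "The $\mathcal H_2$ control problem for quadratically invariant systems with delays," arXiv:1312.7724, 2013.

[2] M. Rotkowitz and S. Lall, "A characterization of convex problems in decentralized control," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[3] A. S. M. Vamsi and N. Elia, "Optimal distributed controllers realizable over arbitrary networks," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[4] L. Lessard, M. Kristalny, and A. Rantzer, "On structured realizability and stabilizability of linear systems," *American Control Conference*, 2013.

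[5] J. Anderson and N. Matni, "Structured state space realizations for SLS distributed controllers," *Allerton Conference*, 2017.

[6] A. Rantzer, "Realizability and internal model control on networks," arXiv:1812.07748, 2018.

[7] M. Naghnaeian, P. G. Voulgaris, and N. Elia, "A Youla operator state-space framework for stably realizable distributed control," arXiv:1910.01045, 2019.

[8] E. Jensen and B. Bamieh, "On structured-closed-loop versus structured-controller design: the case of relative measurement feedback," arXiv:2008.11291, 2020.

[9] A. Lamperski and L. Lessard, "Optimal decentralized state-feedback control with sparsity and delays," *Automatica*, vol. 58, 2015.

[10] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Trans. Netw.*, vol. 11, 2003.

[11] E. Cohen, E. Halperin, H. Kaplan, and U. Zwick, "Reachability and distance queries via 2-hop labels," *SIAM J. Comput.*, vol. 32, 2003.

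[12] I. Z. Ruzsa and E. Szemerédi, "Triple systems with no six points carrying three triangles," *Colloq. Math. Soc. János Bolyai*, vol. 18, 1978.

[13] A. Kosowski, P. Uznański, and G. Zuzic, "Hardness of exact distance queries in sparse graphs through hub labeling," *ACM Symposium on Principles of Distributed Computing*, 2019.

[14] B. Bollobás and W. Fernandez de la Vega, "The diameter of random regular graphs," *Combinatorica*, vol. 2, 1982.

[15] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Natl. Acad. Sci. USA*, vol. 32, 1946.

## Appendix

Two elementary facts were used above. The first is a standard way of splitting a tree.

**Lemma A.1.** *Let a rooted tree hold $p$ inputs, and let $\theta\ge0$ be an integer. One can mark at most $1+p/(\theta+1)$ nodes, including the root, so that every component of the unmarked nodes holds at most $\theta$ inputs.*

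*Proof.* While the remaining tree holds more than $\theta$ inputs, choose a deepest node whose remaining subtree holds more than $\theta$ inputs. Mark it and delete that subtree. The subtrees of its children each hold at most $\theta$ inputs, and each step deletes at least $\theta+1$ inputs. At the end, mark the root. ∎

**Lemma A.2.** *Let $g=1/(z-\frac12)$ and $d\ge1$. The functional*

$$
\|\lambda g\kappa-g\|^2+\|g\kappa\|^2+2\|\kappa\|^2
$$

*has a unique minimizer over real $\kappa\in\lambda^d\mathcal H_2$. The minimizer is rational, and its coefficient $\rho_d$ of $\lambda^d$ is positive.*

*Proof.* Let $b\in(0,1)$ solve $b+1/b=9/2$, let $c=(2b)^{-1/2}$, and put $U=c(1-b\lambda)/(1-\lambda/2)$. Then $|U|^2=1+|g|^2$ on the unit circle, and multiplication by $U$ is a bijection of $\lambda^d\mathcal H_2$.

Write $U\kappa=\sum_{l\ge d}x_l\lambda^l$. Since $\lambda g/U=\lambda^2/(c(1-b\lambda))$, the functional equals

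$$
\|g\|^2+\sum_{l\ge d}(2x_l^2-2\gamma_lx_l),\qquad \gamma_l=\Big\langle\frac{\lambda^{l+2}}{c(1-b\lambda)},\,g\Big\rangle=\frac{2^{-l-1}}{c(1-b/2)} .
$$

The unique minimum is at $x_l=\gamma_l/2$. This sequence is geometric, so $\kappa$ is rational, and $\rho_d=\gamma_d/(2c)>0$. ∎
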